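\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathbb H}
\newcommand{\II}{\mathbb I}
\newcommand{\LL}{\mathbb L}
\newcommand{\VV}{\mathbb V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\ff}{\mathfrak f}
\newcommand{\ee}{\mathfrak e}
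\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Viscosity Solutions of Degenerate Stochastic Hamilton--Jacobi--Bellman Equations with Jumps in an Arbitrary Filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic Hamilton--Jacobi--Bellman equation of a controlled jump diffusion with random coefficients and recursive cost. We prove a comparison principle and show that the value function is the unique viscosity solution. The diffusion and jump coefficients may be random, controlled and degenerate, the L\'evy measure may be infinite, the generator need not be convex or concave, and the filtration need not be generated by the driving noises. We assume locally Lipschitz state coefficients of linear growth, costs of polynomial growth that are locally uniformly continuous in the state, a moment condition on the jumps, and a generator that is Lipschitz in the backward variables and satisfies the usual monotonicity condition in the jump variable. Solutions are c\`adl\`ag fields in a polynomial growth class. They are defined by almost sure contact with test fields and by a condition at predictable times that cannot be omitted. The main new tool is a mollification corrected by a multiple of the local variance.
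\end{abstract}

\section{Introduction}

When the coefficients of a control problem are random, its value function is a random field, and dynamic programming leads to a backward stochastic Hamilton--Jacobi--Bellman (BSHJB) equation. The martingale part of the solution is one of the unknowns, and its spatial gradient enters the Hamiltonian. If the state has jumps, the equation is nonlocal. If the cost is given by a backward stochastic differential equation (BSDE), the Hamiltonian is in general no longer concave.

The equation was introduced by Peng \cite{P92}, who solved it in Sobolev spaces for uncontrolled diffusion coefficients. Meng, Dong, Shen and Tang \cite{MDST} carried this approach over to jump diffusions. For deterministic coefficients, viscosity solutions of the recursive problem with jumps were studied by Li and Peng \cite{LP}. Coefficients that depend continuously on a Brownian path can be treated by path-dependent equations; see Zhou \cite{Z}.

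For coefficients that are only measurable in $\omega$, a viscosity theory was started by Qiu \cite{Q18} and continued in \cite{QW,QZ,BLL}. Uniqueness in these papers needs structural restrictions on the diffusion coefficient. Liang and Meng \cite{LM} formulated the theory for jump diffusions with recursive cost. Their uniqueness theorem \cite[Theorem 5.14]{LM} assumes a deterministic diffusion coefficient, which the proof takes to be uniformly elliptic, a finite L\'evy measure, exponential moments for the jumps, and the filtration generated by the noises. More recently, Qiu \cite{Q26} proved uniqueness for random, controlled and degenerate diffusion coefficients. His theorem concerns the Brownian filtration, continuous states and an additive cost.

Three features thus lie outside the theorem of \cite{Q26}: jumps, recursive costs, and randomness that does not come from the driving noises. The obstacles to the last one are described in \cite[Remark 4.1]{Q20}. Without martingale representation it is unclear how to compose a test field with the state, and there is no given process on which to base a Markovian approximation.

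This paper treats the three features together. Under Assumptions \ref{A1} and \ref{A2}, Theorem \ref{main} states that
\[
w\le V\le v
\]
for every viscosity subsolution $w$ and supersolution $v$ in the growth class $\cX$, where $V$ is the value function. Theorem \ref{exist} states that $V$ is a solution. There are three gains. First, the diffusion and jump coefficients may be random, controlled and degenerate, the L\'evy measure is only $\sigma$-finite, and polynomial moments replace exponential ones. Second, the generator is a random Lipschitz function of $(y,z,k)$, with no convexity or concavity. Third, the filtration is arbitrary, provided the noises are Brownian and Poisson with respect to it. The last two gains go beyond \cite{Q26} even when the state is continuous.

Our definition differs from that of \cite{LM} in two ways. Contact with test fields is almost sure, as in \cite{Q26}, and the test fields have square integrable characteristics. We also impose a condition at predictable times. Remark \ref{examples} shows that, without such changes, existence and uniqueness respectively fail. Proposition \ref{mean} proves uniqueness also for contact in conditional mean, as used in \cite{LM}, for fields with a deterministic growth bound in the filtration generated by the noises.

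The outline of the comparison proof is that of \cite{Q26}. Upper test fields are built along controlled trajectories. Lower ones come from a value function with shaken coefficients, an idea of Krylov \cite{Kr}, after its finite variation part has been regularized in time. Contact points are found by optimal stopping, as in \cite{EKTZ,Q18}. Two new ingredients are needed. The first concerns mollification, which preserves subsolutions when the generator is concave but need not do so otherwise. In place of $\varrho*\hat V$ we use
\begin{equation}\label{Phi}
\Phi=\varrho*\hat V+\lambda\big(\varrho*\hat V^2-(\varrho*\hat V)^2\big),
\end{equation}
with $\lambda$ of the order of the inverse radius of the mollifier $\varrho$. The correction is uniformly small, while its It\^o term absorbs the error caused by the generator (Lemma \ref{average}). The mechanism is akin to the exponential change of variable for quadratic BSDEs \cite{Ko}. The second ingredient is an auxiliary control problem with translation invariant dynamics and periodic costs. It allows us to expand $\Phi$ in a Fourier series of real semimartingales. Test fields can then be finite sums of products, and for these the product rule replaces the It\^o--Kunita formula in any filtration.

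Section 2 sets up the problem. Section 3 contains the BSDE estimates and the dynamic programming principle, and Section 4 introduces the equation. Section 5 defines viscosity solutions and proves existence. Section 6 proves comparison and uniqueness. Two proofs are placed in the appendices.

\section{Preliminaries and Notation}

\subsection{Probability Space and Driving Processes}

Fix $T>0$ and a probability space $(\Omega,\F,\PP)$ with a filtration $\mathbb F=(\F_t)_{t\le T}$ satisfying the usual conditions. Let $W$ be a $d$-dimensional $\mathbb F$-Brownian motion. Let $\mu$ be an $\mathbb F$-Poisson random measure with compensator $dt\,\nu(de)$, where $\nu$ is a $\sigma$-finite measure on a standard Borel space $E$, and let $\tilde\mu$ be the compensated measure. Nothing more is assumed about $\mathbb F$. In particular, it need not be quasi-left-continuous.

Stopping times take values in $[0,T]$. We write $\|\cdot\|_\nu$ for the norm of $L^2_\nu=L^2(E,\nu)$, and put $\LL^2=L^2(dt\otimes\PP)$, $Q_R=[-R,R]^n$ and $Q_\infty=\R^n$. The abbreviation a.e.\ refers to $dt\otimes\PP$. Constants $C$ are deterministic and may change from line to line.

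\subsection{Notation and Spaces of Processes}

Let $\HH$ be the space of real semimartingales $Y=Y_0+A^Y+M^Y$, with $A^Y$ predictable of finite variation and $M^Y$ a martingale, such that
\[
\|Y\|_\HH=\|Y_0\|_{L^2}+\big\||A^Y|_T\big\|_{L^2}+\|M^Y_T\|_{L^2}<\infty .
\]
Here $|A|$ is the total variation process. Orthogonal projection gives
\begin{equation}\label{decomp}
dM^Y_t=Z^Y_t\,dW_t+\int_EK^Y_t(e)\,\tilde\mu(dt,de)+dN^Y_t,
\end{equation}
where $N^Y$ is strongly orthogonal to all square integrable integrals against $W$ and $\tilde\mu$; see \cite[Lemma III.4.24]{JS}. We denote the compensator of $[Y]$ by $\langle Y\rangle$. It equals $\langle M^Y\rangle+\sum(\Delta A^Y)^2$, so that
\begin{equation}\label{bracket}
d\langle Y\rangle\ge d\langle M^Y\rangle\ge\big(|Z^Y|^2+\|K^Y\|_\nu^2\big)\,dt .
\end{equation}
The subspace $\II\subset\HH$ consists of the $Y$ for which $dA^Y$ has a density in $\LL^2$ with respect to $dt$.

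A \emph{field} is an adapted c\`adl\`ag process $t\mapsto w(t,\cdot)$ with values in $C(\R^n)$, equipped with locally uniform convergence. A c\`adl\`ag process $O$ with integrable supremum is \emph{subregular} if
\[
O_{\tau-}\le\E[O_\tau\mid\F_{\tau-}]\quad\text{for every predictable stopping time }\tau>0 .
\]
It is \emph{superregular} if $-O$ is subregular, and \emph{regular} if it is both. A field has one of these properties if $w(\cdot,x)$ has it for every $x$. Continuous processes with integrable supremum and elements of $\II$ are regular.

We use the following result on optimal stopping \cite{EK,KQ}. Let $O\ge0$ be subregular, and hence upper semicontinuous in expectation along stopping times. Then its Snell envelope $\hat O$ is a c\`adl\`ag supermartingale, and for each $t$ there is a stopping time $\tau\ge t$ with
\begin{equation}\label{snell}
\hat O_\tau=O_\tau,\qquad \hat O_t=\E[O_\tau\mid\F_t].
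\end{equation}

\subsection{The Controlled State Equation}

Fix exponents $p\ge0$ and $q\ge4$ with $q>2p$. Let $U$ be a nonempty separable metric space. A control is a predictable $U$-valued process. Given a stopping time $\tau$ and $\xi\in L^q(\F_\tau;\R^n)$, the state $X=X^{\tau,\xi;u}$ solves
\[
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t+\int_Eg(t,e,X_{t-},u_t)\,\tilde\mu(dt,de),\qquad X_\tau=\xi .
\]

\begin{assumption}\label{A1}
The coefficients $b,\sigma,g$ are jointly measurable, predictable in $(t,\omega)$, and continuous in $(x,u)$. There are constants $L$ and $L_R$, and a function $\rho\ge0$ with $\int_E(\rho^2+\rho^q)\,d\nu<\infty$, such that
\[
|b|+|\sigma|\le L(1+|x|),\qquad |g|\le\rho(e)(1+|x|).
\]
On each $Q_R$, $R<\infty$, the maps $b,\sigma$ are $L_R$-Lipschitz in $x$, and $g$ is $L_R\rho(e)$-Lipschitz in $x$.
\end{assumption}

The state equation has a unique solution, and the standard estimates give
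\begin{equation}\label{moments}
\E\Big[\sup_{t\ge\tau}(1+|X_t|)^q\,\Big|\,\F_\tau\Big]\le C(1+|\xi|)^q,\qquad
\E\Big[\sup_{\tau\le t\le\tau+\delta}|X_t-\xi|^2\,\Big|\,\F_\tau\Big]\le C(1+|\xi|)^2\delta .
\end{equation}

\subsection{The Recursive Cost and the Value Function}

Fix $0\le\ell\in L^2_\nu$, take $L\ge\max(1,\|\ell\|_\nu)$, and put
\[
\bar f(y,z,k)=L|y|+L|z|+\int_E\big(\ell\,k^++(1\wedge\ell)\,k^-\big)\,d\nu,\qquad (y,z,k)\in\R\times\R^d\times L^2_\nu .
\]
This function is sublinear, and $0\le\bar f\le L(|y|+|z|+\|k\|_\nu)$.

\begin{assumption}\label{A2}
The terminal cost $h(x)$ is $\F_T$-measurable and continuous in $x$. The generator $f(t,x,u,y,z,k)$ is jointly measurable, predictable in $(t,\omega)$, and continuous in $u$. Moreover:
\begin{enumerate}
\item[(i)] $|h(x)|+|f(t,x,u,0,0,0)|+|f(t,x,u,y,z,k)-f(t,0,u,y,z,k)|\le L(1+|x|)^p$;
\item[(ii)] for each $(t,\omega)$, $f$ is uniformly continuous in $x$ on bounded sets, uniformly in $(u,y,z,k)$;
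\item[(iii)] $f(t,x,u,y,z,k)-f(t,x,u,y',z',k')\le\bar f(y-y',z-z',k-k')$.
\end{enumerate}
\end{assumption}

Condition (iii) is a form of the usual hypothesis for comparing BSDEs with jumps \cite{Ro,QS}. For a stopping time $\theta\ge\tau$ and $\eta\in L^2(\F_\theta)$, put $G^u_{\tau,\theta}[\eta]=Y_\tau$, where $Y$ solves
\[
dA^Y_t=-f(t,X^{\tau,\xi;u}_t,u_t,Y_t,Z^Y_t,K^Y_t)\,dt\ \text{ on }(\tau,\theta],\qquad Y_\theta=\eta .
\]
The cost and the value are
\[
J(\tau,\xi;u)=G^u_{\tau,T}[h(X_T)],\qquad \VV(\tau,\xi)=\essinf_uJ(\tau,\xi;u).
\]

\begin{remark}
The hypotheses of \cite{LM} imply ours for every $q$, provided that the bound $1+|e|$ on their weight $l$ lies in $L^2_\nu$. If $\nu=0$ and $f$ does not depend on $(y,z,k)$, our hypotheses on the data are those of \cite{Q26}.
\end{remark}

\section{Preliminary Estimates and Dynamic Programming Principle}

\subsection{A Priori Estimates}

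A \emph{driver} is a predictable $\ff(t,y,z,k)$ that satisfies Assumption \ref{A2}(iii) and $\ff(\cdot,0,0,0)\in\LL^2$. We abbreviate $\ff(t,Y_t,Z^Y_t,K^Y_t)$ to $\ff(Y)$, and put
\[
\Sub(\ff)=\{Y\in\HH:\ dA^Y+\ff(Y)\,dt\ge0\}.
\]
Fix $p_0\in(1,2]$ such that $\int_E\ell^{p_0/(p_0-1)}d\nu<\infty$. The choice $p_0=2$ is always allowed.

\begin{lemma}\label{bsde}
Let $\tau\le\theta$ be stopping times.
\begin{enumerate}
\item[(a)] For a driver $\ff$ and $\eta\in L^2(\F_\theta)$, there is a unique $Y\in\II$ on $[0,\theta]$ with $dA^Y=-\ff(Y)\,dt$ and $Y_\theta=\eta$. It satisfies
\[
\E\Big[\int_\tau^\theta|\ff(Y)|^2dt\,\Big|\,\F_\tau\Big]\le C\,\E\Big[\eta^2+\int_\tau^\theta|\ff(t,0,0,0)|^2dt\,\Big|\,\F_\tau\Big].
\]
\item[(b)] Let $D\in\HH$ and $0\le\ee\in\LL^2$. If $dA^D+(\bar f(D)+\ee)\,dt\ge0$ on $(\tau,\theta]$, then
\[
D_\tau\le C\,\E\Big[\Big(D_\theta^++\int_\tau^\theta\ee_t\,dt\Big)^{p_0}\,\Big|\,\F_\tau\Big]^{1/p_0}.
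\]
The same holds with $2$ in place of $p_0$, and $C$ depends only on $L,\ell,p_0,T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is standard; see \cite{KP,PPS}. Given processes $(y,z,k)$, define $Y_t=\E[\eta+\int_t^\theta\ff(s,y,z,k)\,ds\mid\F_t]$ and use \eqref{decomp}. It\^o's formula for $e^{\lambda t}|Y-Y'|^2$ and \eqref{bracket} show that this map is a contraction in a weighted $\LL^2$ norm. The same computation gives the estimate.

For (b), write $\bar f(D)=a_1D+a_2\cdot Z^D+\int a_3K^Dd\nu$ a.e., with predictable $|a_1|,|a_2|\le L$, $|a_3|\le\ell$ and $a_3\ge-1$. Let $\Xi\ge0$ be the stochastic exponential of $a_1dt+a_2dW+\int a_3\,d\tilde\mu$, with $\Xi_\tau=1$. Its supremum has a bounded conditional moment of order $p_0/(p_0-1)\ge2$. By the product rule, $\Xi D+\int\Xi\ee\,dt$ is a submartingale on $[\tau,\theta]$. H\"older's inequality gives the claim.
\end{proof}

Applied to the difference of two solutions, part (b) shows that $G^u_{\tau,\theta}$ is monotone, and that it is stable in conditional $L^2$ under changes of the terminal value and the driver. With \eqref{moments} it gives $|J(\tau,\xi;u)|\le C(1+|\xi|)^p$.

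\begin{lemma}\label{closure}
\begin{enumerate}
\item[(a)] If $Y\in\Sub(\ff)$ and $|Y|,|\ff(\cdot,0,0,0)|\le B$, then $\|Y\|_\HH\le C(B,L,T)$.
\item[(b)] Let $(Y^m)$ be bounded in $\HH$ and converge to $Y$ uniformly in $(t,\omega)$. Then $Y\in\HH$ and $\|Y\|_\HH\le\liminf\|Y^m\|_\HH$. If all $Y^m$ lie in $\Sub(\ff)$, so does $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded $D\in\HH$, It\^o's formula for $D^2$ gives
\begin{equation}\label{energy}
\E|M^D_T|^2\le\E[D]_T\le\|D\|_\infty^2+2\|D\|_\infty\,\E|A^D|_T .
\end{equation}
In (a) we have
\begin{equation}\label{variation}
|A^Y|_T\le A^Y_T+2\int_0^T|\ff(Y)|\,dt,\qquad A_T^Y=Y_T-Y_0-M^Y_T .
\end{equation}
Hence $\||A^Y|_T\|_{L^2}\le C(1+\|M^Y_T\|_{L^2})$, and \eqref{energy} bounds both norms.

In (b), apply \eqref{energy} to $Y^m-Y^{m'}$. The martingale parts converge in $L^2$, and so do the integrands $Z$ and $K$. Therefore $A^{Y^m}$ converges uniformly in $t$, almost surely along a subsequence. The limit is predictable, and Fatou's lemma bounds its variation. If the processes $A^{Y^m}+\int\ff(Y^m)\,dt$ are nondecreasing, so is their limit.
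\end{proof}

\subsection{Dynamic Programming Principle}

We call the data \emph{bounded Lipschitz} if $b$, $\sigma$, $g/\rho$, $h$ and $f(\cdot,0,0,0)$ are bounded, and $b$, $\sigma$, $g/\rho$, $h$ and $f$ are Lipschitz in $x$, uniformly in all other variables.

\begin{theorem}\label{dpp}
Under Assumptions \ref{A1} and \ref{A2} there is a regular field $V$, with $|V|\le C(1+|x|)^p$, such that $V(\tau,\xi)=\VV(\tau,\xi)$ for all initial data. For every control $u$ and every stopping time $\theta\ge\tau$,
\begin{equation}\label{DPP}
V(\tau,\xi)\le G^u_{\tau,\theta}\big[V(\theta,X^{\tau,\xi;u}_\theta)\big]\le J(\tau,\xi;u).
\end{equation}
If the data are bounded Lipschitz, then $V$ is bounded and Lipschitz in $x$, and for $X=X^{0,x;u}$ the process $V(t,X_t)$ belongs to $\Sub(f(t,X_{t-},u_t,\cdot))$.
\end{theorem}

The last assertion is a nonlinear Doob--Meyer decomposition in the sense of \cite{P99}.

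\begin{proof}
\textbf{Step 1: The inequalities for $\VV$.} We argue as in \cite{LM}. By uniqueness, $J$ is local: two costs agree on any event, known at the initial time, on which their initial data and controls agree. Controls can be pasted along such events. So the costs are directed downward, and $\VV(\theta,X_\theta)$ is the decreasing limit of a sequence $J(\theta,X_\theta;u^m)$. The flow property gives $J(\tau,\xi;u)=G^u_{\tau,\theta}[J(\theta,X_\theta;u)]$. Monotonicity yields the second inequality in \eqref{DPP} for $\VV$. Switching from $u$ to $u^m$ at $\theta$ and letting $m\to\infty$ yields the first.

\textbf{Step 2: Bounded Lipschitz data.} Here $|\VV|\le C$ and $|\VV(\tau,\xi)-\VV(\tau,\xi')|\le C|\xi-\xi'|$. If $\theta-\tau\le\delta$, then $\E[|X_\theta-\xi|^2\mid\F_\tau]\le C\delta$, and Lemma \ref{bsde}(a) gives
\begin{equation}\label{short}
\big|G^u_{\tau,\theta}[\VV(\theta,X_\theta)]-\E[\VV(\theta,\xi)\mid\F_\tau]\big|\le C\sqrt\delta,\qquad
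\big|\VV(\tau,\xi)-\E[\VV(\theta,\xi)\mid\F_\tau]\big|\le C\sqrt\delta .
\end{equation}
The second bound follows from the first by Step 1.

Take a grid $(t_i)$ of mesh $\delta$. Let $V^\delta(t,x)$ be the c\`adl\`ag version of $\E[\VV(t_{i+1},x)\mid\F_t]$ on $[t_i,t_{i+1})$, and let $V^\delta(T,x)=h(x)$. By locality and \eqref{short}, $|V^\delta(\tau,x)-\VV(\tau,x)|\le C\sqrt\delta$ for every $\tau$. Thus $V^\delta(\cdot,x)$ converges uniformly to a c\`adl\`ag process with $V(\tau,x)=\VV(\tau,x)$. The Lipschitz bound extends $V$ from rational $x$ to a field. Together with locality it gives $V(\tau,\xi)=\VV(\tau,\xi)$. If $(\tau_m)$ announces a predictable time $\tau$, apply \eqref{short} between $\tau_m$ and $\tau\wedge(\tau_m+\delta)$, and let $m\to\infty$ and then $\delta\to0$. This shows that $V$ is regular.

Let $Y_t=V(t,X_t)$. Put $Y^\delta_t=G^u_{t,t_{i+1}}[Y_{t_{i+1}}]$ on $[t_i,t_{i+1})$ and $Y^\delta_T=Y_T$. Then $0\le Y^\delta-Y\le C\sqrt\delta$. The process $Y^\delta$ solves the BSDE, except for additional jumps $Y^\delta_{t_i}-Y_{t_i}\ge0$ at the grid times. Such a jump contributes its conditional expectation given $\F_{t_i-}$ to $A$, and the remainder to $N$. So $Y^\delta$ lies in $\Sub(f(t,X_{t-},u_t,\cdot))$, and so does $Y$ by Lemma \ref{closure}.

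\textbf{Step 3: General data.} We truncate as in \cite[Lemma 3.2]{Q26}. For $R\in\mathbb N$, compose all data with the projection onto the ball of radius $R$, and then mollify $f$ and $h$ in $x$. The new data are bounded Lipschitz by Assumption \ref{A2}(i). Let $V^R$ be their value field. Let $\ee_t$ and $\zeta$ be the suprema of the mollification errors of $f$ and $h$ over all variables except $(t,\omega)$. They are bounded and tend to zero pointwise with the mollification radius. We may therefore assume that $\Theta_R=\zeta^2+\int_0^T\ee_t^2dt$ has expectation at most $4^{-R}$.

The two states coincide on $\{\sup_t|X_t|<R\}$. Lemma \ref{bsde}(b) and \eqref{moments} give
\[
|V^R(\tau,\xi)-\VV(\tau,\xi)|\le C\,\E[\Theta_R\mid\F_\tau]^{1/2}+CR^{p-q/2}(1+|\xi|)^{q/2}.
\]
By Doob's inequality, $\sup_t\E[\Theta_R\mid\F_t]\to0$ almost surely. So $V^R$ converges almost surely, uniformly on each $[0,T]\times Q_m$, to a field $V$ with $V(\tau,\xi)=\VV(\tau,\xi)$. The bound $|V^R|\le C(1+|x|)^p$ is uniform in $R$, so regularity passes to the limit.
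\end{proof}

\section{Stochastic HJB Equation with Jumps}

Let $\varphi$ be a field such that $\varphi(\cdot,x)\in\HH$ for each $x$, with integrands $\beta(t,x)$ and $\gamma(t,e,x)$ in \eqref{decomp}. Let $c=(b,\sigma,g)\in\R^n\times\R^{n\times d}\times L^2_\nu(E;\R^n)$. Whenever the expressions make sense, we put
\begin{align*}
\cL^c\varphi(t,x)&=b\cdot D\varphi+\tfrac12\Tr(\sigma\sigma^\top D^2\varphi)+\sum_{i,j}\sigma_{ij}\partial_i\beta_j\\
&\quad+\int_E\big[\varphi(x+g)-\varphi(x)-g\cdot D\varphi(x)+\gamma(e,x+g)-\gamma(e,x)\big]\,\nu(de),\\
\cD^c\varphi(t,x)&=\big(\varphi(x),\ \beta(x)+\sigma^\top D\varphi(x),\ \varphi(x+g(\cdot))-\varphi(x)+\gamma(\cdot,x+g(\cdot))\big).
\end{align*}
On the right, $\varphi$ is evaluated at time $t-$. With $c=c(t,x,u):=(b,\sigma,g)(t,x,u)$, the Hamiltonian is
\[
F^\varphi(t,x)=\inf_{u\in U}H^u\varphi(t,x),\qquad H^u\varphi=\cL^c\varphi+f(t,x,u,\cD^c\varphi).
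\]
The BSHJB equation reads
\begin{equation}\label{HJB}
-dV(t,x)=F^V(t,x)\,dt-Z(t,x)\,dW_t-\int_EK(t,e,x)\,\tilde\mu(dt,de)-dN(t,x),\qquad V(T,\cdot)=h .
\end{equation}
If $\mathbb F$ is generated by $W$ and $\mu$, then $N=0$, and \eqref{HJB} is the equation of \cite{LM}.

We record the nonlocal ellipticity of the equation. Suppose that $\varphi(t-,\cdot)$, $\beta$ and $\gamma$ vanish near $x$, and that $k(e)=\varphi(x+g(e))+\gamma(e,x+g(e))\le0$. Then at $(t,x)$,
\begin{equation}\label{elliptic}
\cL^c\varphi+\bar f(\cD^c\varphi)=\int_E\big(1-(1\wedge\ell)\big)\,k\,d\nu\le0 .
\end{equation}

\section{Stochastic Viscosity Solutions and Existence}

\subsection{The Space of Test Functions}

Put $\chi(x)=(1+|x|^2)^{q/4}$.

\begin{definition}
The class $\cT$ of \emph{test fields} consists of the finite sums
\[
\varphi(t,x)=\sum_j\eta^j_t\,\psi_j(x)+c_\varphi(t)\,\chi(x),\qquad \eta^j\in\II,\quad\psi_j\in C_b^\infty(\R^n),\quad c_\varphi\in C^1[0,T].
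\]
We write $-\alpha(t,x)\,dt$ for the finite variation part of $d\varphi(t,x)$.
\end{definition}

We call $c=(b,\sigma,g)$ \emph{$B$-bounded} if $|b|+|\sigma|\le B$ and $|g|\le B\rho$. The next lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{calculus}
Let $\eta\in\HH$ and $\psi\in C_b^\infty$.
\begin{enumerate}
\item[(a)] If $c$ is $B$-bounded, then
\[
|\cL^c(\eta\psi)|+|\cD^c(\eta\psi)|\le C_B\|\psi\|_{C^2}\big(|\eta_{t-}|+|Z^\eta_t|+\|K^\eta_t\|_\nu\big).
\]
For $\varphi=\eta\psi$ or $\varphi=\chi$, and $c=c(t,\hat x,u)$, the quantities $\cL^c\varphi(t,x)$ and $\cD^c\varphi(t,x)$ are continuous in $u$. They are also locally uniformly continuous in $(x,\hat x)$, uniformly in $u$.
\item[(b)] Let $dX=b_t\,dt+\sigma_t\,dW+\int g_t\,d\tilde\mu$, with $c_t=(b_t,\sigma_t,g_t)$ predictable and $B$-bounded. Then $Y=\eta\,\psi(X)$ satisfies $\|Y\|_\HH\le C_B\|\psi\|_{C^2}\|\eta\|_\HH$, and
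\[
dA^Y=\psi(X_{t-})\,dA^\eta+\cL^{c_t}(\eta\psi)(t,X_{t-})\,dt,\qquad (Y_{t-},Z^Y_t,K^Y_t)=\cD^{c_t}(\eta\psi)(t,X_{t-}).
\]
If $\psi=\chi$ and $\eta\in C^1[0,T]$, then $Y\in\HH$ and these formulas hold on any stochastic interval on which $X_-$ is bounded.
\item[(c)] There is $C_\chi$ such that $\cL^c\chi+\bar f(\cD^c\chi)\le C_\chi\chi$ at $x$, for $c=c(t,x,u)$.
\end{enumerate}
\end{lemma}

For $\varphi\in\cT$ and $c=c(t,x,u)$, define
\[
\cR^u\varphi=H^u\varphi-\alpha,\qquad \cR\varphi=F^\varphi-\alpha,\qquad \cM^u\varphi=-\alpha+\cL^c\varphi+\bar f(\cD^c\varphi).
\]
The operator $\cM^u$ is sublinear, and Assumption \ref{A2}(iii) gives
\begin{equation}\label{perturb}
\cR^u(\varphi+\varphi')\le\cR^u\varphi+\cM^u\varphi',\qquad \cR^u(\varphi-\varphi')\ge\cR^u\varphi-\cM^u\varphi' .
\end{equation}
By Lemma \ref{calculus}(a), the infimum over $u$ may be taken over a countable dense set, and $\cR^u\varphi$ is continuous in $x$ uniformly in $u$. Moreover $\sup_{u,\,x\in Q_R}|\cR^u\varphi|\in\LL^2$ for $R<\infty$. By Lemma \ref{calculus}(c), the barrier $\Psi(t,x)=e^{(C_\chi+1)(T-t)}\chi(x)$ satisfies
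\begin{equation}\label{barrier}
\Psi\ge\chi,\qquad \cM^u\Psi\le-\chi .
\end{equation}

\subsection{Definition of Stochastic Viscosity Solutions}

For a field $w$ and $\eps>0$, put $\Gamma^\eps_t=\sup_{s\le t}\sup_x(|w(s,x)|-\eps\chi(x))^+$. The class $\cX$ consists of the fields for which, for every $\eps>0$, we have $\Gamma^\eps_T\in L^{p_0}$, and there are stopping times $\vartheta_m$ with $\PP(\vartheta_m=T)\to1$ and $\Gamma^\eps_{\vartheta_m}\in L^2$. The second condition is automatic if $p_0=2$.

Suppose that $|w|\le G(1+|x|)^{p'}$ with $p'<q/2$ and $G$ random. Then $\Gamma^\eps_T\le C_\eps G^{q/(q-2p')}$, so $w\in\cX$ whenever $G\in L^{2q/(q-2p')}$. In particular $V\in\cX$. In the Brownian filtration, $q$ and $p_0$ are at our disposal, and every continuous field with $G\in L^a$ for some $a>1$ lies in $\cX$ for a suitable choice. This includes the growth class of \cite{Q26}, where $a=2$.

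Let $\tau$ be a stopping time, $B\in\F_\tau$, and let $\xi$ be $\F_\tau$-measurable. We say that $\varphi\in\cT$ \emph{touches $w$ from above at $(\tau,\xi)$ on $B$} if there is a stopping time $\theta$ such that, almost surely on $B$,
\[
\tau<\theta,\qquad \varphi(\tau,\xi)=w(\tau,\xi),\qquad \varphi\ge w\ \text{ on }[\tau,\theta]\times\R^n .
\]
Touching from below is defined with $\varphi\le w$.

\begin{definition}\label{visc}
A field $w\in\cX$ is a \emph{viscosity subsolution} of \eqref{HJB} if
\begin{enumerate}
\item[(i)] $w(T,\cdot)\le h$;
\item[(ii)] $w$ is subregular;
\item[(iii)] whenever $\varphi\in\cT$ touches $w$ from above at $(\tau,\xi)$ on $B$, we have
\[
\lim_{\delta\downarrow0}\ \essinf_{\tau<t<\tau+\delta}\ \inf_{|x-\xi|\le\delta}\big(\alpha-F^\varphi\big)(t,x)\le0\quad\text{a.s.\ on }B,
\]
where the essential infimum is taken pathwise, for Lebesgue measure.
\end{enumerate}
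A field $v\in\cX$ is a \emph{viscosity supersolution} if $v(T,\cdot)\ge h$, $v$ is superregular, and (iii) holds with $F^\varphi-\alpha$ in place of $\alpha-F^\varphi$ for test fields touching from below. A \emph{viscosity solution} has both properties.
\end{definition}

\begin{remark}\label{examples}
In \cite{LM}, as in \cite{Q18}, contact is \emph{in the mean}: the inequality $\varphi\ge w$ is replaced by
\begin{equation}\label{meancontact}
\E\Big[\inf_x(\varphi-w)(\tau'\wedge\theta,x)\,\Big|\,\F_\tau\Big]\ge0\ \text{ on }B,\quad\text{for all stopping times }\tau'\ge\tau .
\end{equation}
With this notion, existence can fail when $f$ depends on $z$. Take $d=1$, $b=\sigma=g=h=0$ and $f=z$, so that $V=0$. Let $\theta$ be the minimum of $T$ and the exit time of $W$ from $(-1,1)$. Then $\varphi(t,x)=-W_{t\wedge\theta}$ satisfies \eqref{meancontact} at $\tau=0$, but $\alpha-F^\varphi=1$ on $(0,\theta]$. The existence proof in \cite{LM} in fact uses the almost sure inequality.

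Condition (ii) is not stated in \cite{LM}, but it is needed for c\`adl\`ag fields. If all data vanish, then $V=0$. The field $\mathbf 1_{[0,T/2)}(t)$ has the same terminal value and is constant on a right neighbourhood of every time. It therefore passes both viscosity tests, with either kind of contact.
\end{remark}

\subsection{Existence of the Stochastic Viscosity Solution}

\begin{theorem}\label{exist}
Under Assumptions \ref{A1} and \ref{A2}, $V$ is a viscosity solution of \eqref{HJB}.
\end{theorem}

\begin{proof}
By Theorem \ref{dpp}, only (iii) has to be checked. Suppose that it fails. We may then shrink $B$ and $\theta$, and find $\eps>0$, so that $\PP(B)>0$, $\xi$ is bounded on $B$, and
\[
\cR\varphi\le-3\eps\ \text{ (contact from above)},\qquad\text{or}\qquad \cR\varphi\ge3\eps\ \text{ (contact from below)},
\]
on $B$, for a.e.\ $t\in(\tau,\theta]$ and all $|x-\xi|\le\eps$. To do so, stop when the set of times after $\tau$ at which the inequality fails acquires positive measure. The event that this stopping time exceeds $\tau$ belongs to $\F_\tau$. Off $B$ put $\xi=0$ and $\theta=\tau$.

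For $0<\delta\le1/L$ and a control $u$, let $X=X^{\tau,\xi;u}$ and
\[
\theta^u=\theta\wedge(\tau+\delta)\wedge\inf\{t\ge\tau:|X_t-\xi|>\eps\}.
\]
By \eqref{moments},
\[
\PP(\theta^u<\tau+\delta\mid\F_\tau)\le\mathsf p_\delta:=\PP(\theta<\tau+\delta\mid\F_\tau)+C\delta/\eps^2 .
\]
The bound $\mathsf p_\delta$ does not depend on $u$, and it tends to zero almost surely on $B$ as $\delta\downarrow0$.

\textbf{Part I: Subsolution.} Let $\hat u(t,x)$ be the first element of a fixed dense sequence in $U$ for which $\cR^{\hat u}\varphi\le\cR\varphi+\eps$ at $(t,x)$. With $\tau_i=(\tau+i\delta/m)\wedge T$, define a control recursively by $u_t=\hat u(t,X_{\tau_i})$ on $(\tau_i,\tau_{i+1}]$. On $(\tau,\theta^u]$ we have
\[
\cR^{u_t}\varphi(t,X_{t-})\le-2\eps+\ee^m_t,\qquad \ee^m_t=\sup_{u'\in U}\big|\cR^{u'}\varphi(t,X_{t-})-\cR^{u'}\varphi(t,X_{\tau_i})\big| .
\]
Put $\ee^m=0$ elsewhere. By \eqref{moments}, equicontinuity and dominated convergence, $\ee^m\to0$ in $\LL^2$.

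By Lemma \ref{calculus}(b), the process $Y'_t=\varphi(t,X_t)-\eps(\tau+\delta-t)$ satisfies
\[
dA^{Y'}+f(t,X_t,u_t,Y',Z^{Y'},K^{Y'})\,dt\le(-2\eps+\ee^m_t+\eps+L\eps\delta)\,dt\le\ee^m_t\,dt
\]
on $(\tau,\theta^u]$. Also $Y'_{\theta^u}\ge V(\theta^u,X_{\theta^u})-\eps\delta\mathbf 1_{\{\theta^u<\tau+\delta\}}$ on $B$. By \eqref{DPP} and Lemma \ref{bsde}(b), on $B$,
\[
V(\tau,\xi)\le G^u_{\tau,\theta^u}[V(\theta^u,X_{\theta^u})]\le V(\tau,\xi)-\eps\delta+C\eps\delta\sqrt{\mathsf p_\delta}+C\,\E\Big[\int_0^T(\ee^m_t)^2dt\,\Big|\,\F_\tau\Big]^{1/2}.
\]
Letting $m\to\infty$ gives $1\le C\sqrt{\mathsf p_\delta}$ on $B$. This is impossible as $\delta\downarrow0$.

\textbf{Part II: Supersolution.} Let $u$ be any control, and put $Y'_t=\varphi(t,X_t)+\eps(\tau+\delta-t)$. Now $dA^{Y'}+f\,dt\ge0$ on $(\tau,\theta^u]$, and $Y'_{\theta^u}\le V(\theta^u,X_{\theta^u})+\eps\delta\mathbf 1_{\{\theta^u<\tau+\delta\}}$ on $B$. Hence, on $B$,
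\[
V(\tau,\xi)+\eps\delta\le G^u_{\tau,\theta^u}[V(\theta^u,X_{\theta^u})]+C\eps\delta\sqrt{\mathsf p_\delta}\le J(\tau,\xi;u)+C\eps\delta\sqrt{\mathsf p_\delta}.
\]
Taking the essential infimum over $u$ gives the same contradiction.
\end{proof}

\section{Comparison Principle and Uniqueness}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. If $w\in\cX$ is a viscosity subsolution and $v\in\cX$ is a viscosity supersolution of \eqref{HJB}, then almost surely
\[
w\le V\le v\quad\text{on }[0,T]\times\R^n .
\]
In particular, $V$ is the unique viscosity solution in $\cX$.
\end{theorem}

We fix $w$ and $v$ until the theorem is proved.

\subsection{Weak Comparison}

The next lemma is the only place where Definition \ref{visc}(iii) is used.

\begin{lemma}\label{weak}
Let $\varphi\in\cT$ have $c_\varphi>0$. Let $t_0\in[0,T)$, $R\in(1,\infty]$, and let $\vartheta\ge t_0$ be a stopping time with $\sup_{[t_0,\vartheta]\times\R^n}(w-\varphi)^+\in L^2$. Suppose that, for a predictable $0\le\ee\in\LL^2$ and some $0\le\zeta\in L^2(\F_T)$,
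\begin{align*}
\cR\varphi&\le\ee&&\text{a.e.\ on }(t_0,\vartheta]\times Q_R,\\
w-\varphi&\le\zeta&&\text{on }\{\vartheta\}\times\R^n\text{ and on }[t_0,\vartheta]\times(\R^n\setminus Q_{R-1}).
\end{align*}
Then, with the constant of Lemma \ref{bsde}(b),
\[
(w-\varphi)(t,x)\le C\,\E\Big[\Big(\zeta+\int_0^T\ee_s\,ds\Big)^{p_0}\,\Big|\,\F_t\Big]^{1/p_0}\quad\text{on }[t_0,\vartheta]\times\R^n .
\]
The same holds for $\varphi-v$ in place of $w-\varphi$, if $c_\varphi<0$ and $\cR\varphi\ge-\ee$.
\end{lemma}

\begin{proof}
The two cases are symmetric by \eqref{perturb}, and we treat $w$. Let $Y^0\in\II$ solve the BSDE with driver $\bar f+\ee$ and terminal value $\zeta$. Then $Y^0_t\ge\E[\zeta\mid\F_t]$ and $\cM^uY^0=-\ee$. Since $w-\varphi$ is adapted, $\varphi+Y^0$ satisfies the hypotheses with $\ee=0$ and $\zeta=0$. Lemma \ref{bsde}(b) bounds $Y^0$. So it suffices to prove $w\le\varphi$ when $\ee=0$ and $\zeta=0$.

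For $t\ge t_0$ put $S_t=\sup_x(w-\varphi)^+(t\wedge\vartheta,x)$. Since $w\in\cX$ and $c_\varphi>0$, for almost every $\omega$ this supremum can be taken over one compact set. So $S$ is c\`adl\`ag. It is subregular, because $w-\varphi$ is. By Jensen's inequality, so is
\[
O_t=e^{\lambda t}S_t^2,\qquad \lambda=2L^2+6L .
\]
Suppose that $\PP(S_t>0)>0$ for some $t$, and take $\tau\ge t$ as in \eqref{snell}. Then $B=\{S_\tau>0\}$ has positive probability. On $B$ we have $\tau<\vartheta$, and the supremum $S_\tau$ is attained at an $\F_\tau$-measurable point $\xi\in Q_{R-1}$.

The process $Y_s=(e^{-\lambda s}\hat O_s)^{1/2}$ is a supermartingale with $Y\ge S$ and $Y_\tau=S_\tau$. On $B$, let $\theta$ be the minimum of $\vartheta$ and the first time after $\tau$ at which $Y$ leaves $(Y_\tau/2,2Y_\tau)$. Off $B$, let $\theta=\tau$. On $[\tau,\theta]$ we have $Y\le2Y_\tau+Y_\theta\in L^2$, so $Y$ belongs to $\HH$ there. Since $\hat O$ is a supermartingale,
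\[
2Y_-\,dA^Y+d\langle Y\rangle\le-\lambda Y^2ds .
\]
By \eqref{bracket} and Young's inequality, on $(\tau,\theta]$,
\[
dA^Y\le-\frac{\lambda Y^2+|Z^Y|^2+\|K^Y\|_\nu^2}{2Y}\,ds\le-L\big(3Y+|Z^Y|+\|K^Y\|_\nu\big)\,ds .
\]

Define $\tilde Y\in\II$ as follows. Up to $\tau$ it equals $\E[Y_\tau\mid\F_s]$. On $(\tau,\theta]$ it has the martingale part of $Y$, and its drift is the right side of the last display. After $\theta$ it is constant. Then $\tilde Y\ge Y\ge S$ on $[\tau,\theta]$, so $\varphi+\tilde Y$ touches $w$ from above at $(\tau,\xi)$ on $B$. By \eqref{perturb},
\[
\cR(\varphi+\tilde Y)\le L|\tilde Y_s|-3LY_s\quad\text{a.e.\ on }(\tau,\theta]\times Q_R .
\]
On $B$ the right side tends to $-2LS_\tau<0$ as $s\downarrow\tau$. This contradicts Definition \ref{visc}(iii).
\end{proof}

\begin{corollary}\label{growth}
There is a constant $C_0$ such that $w\le C_0(1+|x|)^p$ and $v\ge-C_0(1+|x|)^p$.
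\end{corollary}

\begin{proof}
For $\eps\in(0,1]$, put $C_\eps=\sup_x(L(1+|x|)^p-\eps\chi(x))^+\le C\eps^{-p/(q/2-p)}$. By \eqref{perturb} and \eqref{barrier}, $\cR(\eps\Psi)\le C_\eps$. Apply Lemma \ref{weak} with
\[
\varphi=\eps\Psi,\quad t_0=0,\quad R=\infty,\quad\vartheta=\vartheta_m,\quad\ee=C_\eps,\quad\zeta=C_\eps+\Gamma^\eps_{\vartheta_m}\mathbf 1_{\{\vartheta_m<T\}} .
\]
The last term tends to zero in $L^{p_0}$ as $m\to\infty$. Hence $w\le\eps\Psi+CC_\eps$. For rational $x$ take $\eps=(1+|x|)^{p-q/2}$, and then use continuity. The argument for $v$ is the same.
\end{proof}

\subsection{A Periodic Auxiliary Problem}

Fix $\eps,\delta\in(0,1)$ and $R\ge2$. Let $\tilde f$ and $\tilde h$ be mollifications of $f$ and $h$ in $x$, with radius at most $1$. On $Q_R$ they are Lipschitz in $x$, with a deterministic constant $\tilde L$. We take the radius so small that
\[
\ee^0_t=\sup_{x\in Q_R,\,u,y,z,k}|f-\tilde f|,\qquad \zeta^0=\sup_{Q_R}|h-\tilde h|
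\]
have norm at most $\delta$ in $\LL^2$ and $L^2$. Put
\[
\mathcal E_t=\delta+\E\Big[\Big(\zeta^0+\int_0^T\ee_s^0\,ds\Big)^2\,\Big|\,\F_t\Big]^{1/2},\qquad\text{so that }\E\,\mathcal E_t\le C\delta .
\]

Let $\pi:\R^n\to Q_R$ apply to each coordinate the $4R$-periodic triangle wave that is the identity on $[-R,R]$. The map $\pi$ is $1$-Lipschitz and fixes $Q_R$ pointwise. The auxiliary problem has control values $(u,\hat x,\iota)\in U\times Q_R\times\{0,1\}$. Its state coefficients, generator and terminal cost are
\[
\iota\,c(t,\hat x,u),\qquad \tilde f(t,\hat x,u,y,z,k)+\kappa\Pi,\qquad \tilde h(\pi(x)),\qquad\text{where }\Pi=|\pi(x)-\hat x|+1-\iota .
\]
The constant $\kappa>0$ is chosen in Lemma \ref{upper}. At a price, the controller may select the point at which the coefficients are evaluated, or may freeze the state.

These data are bounded Lipschitz, and the dynamics do not depend on the state. By Theorem \ref{dpp}, the value field $\hat V$ is bounded and Lipschitz in $x$. It is $4R$-periodic in each coordinate. There is a constant $C_1$, independent of $R,\delta,\kappa$, such that
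\begin{equation}\label{auxbound}
\text{every auxiliary cost process is at least }-C_1R^p,\qquad \hat V\le C_1R^p .
\end{equation}
The first bound holds because $\Pi\ge0$. For the second, use the feedback $\iota=1$, $\hat x_t=\pi(X_{t-})$ with $u$ constant, which makes $\Pi=0$ a.e.

Since $q/2>p$, we can now fix $R$, depending only on $\eps$, such that
\begin{equation}\label{choiceR}
\eps\chi(x)\ge C_0(1+|x|)^p+C_1R^p\quad\text{for }x\notin Q_{R-1}.
\end{equation}
In the statements of Lemmas \ref{upper} and \ref{lower}, the constant $C$ depends only on $L,\ell,p_0,T$.

\begin{lemma}\label{upper}
For $\kappa$ large enough, $w(t,x)\le\hat V(t,x)+\eps\Psi(t,x)+C\mathcal E_t$ almost surely, for all $t<T$ and all $x$.
\end{lemma}

\begin{proof}
Fix $(t_0,x_0)$ and an auxiliary control, with state $X$ and cost process $Y$. Extend them to $[0,t_0]$ by $X=x_0$ and $Y_t=\E[Y_{t_0}\mid\F_t]$. Take $\varsigma\in C_c^\infty$ with $0\le\varsigma\le1$ and $\varsigma=1$ near $Q_R$. Since $q\ge4$, both $|X|^2$ and the coordinates of $X$ lie in $\II$. Hence $\varphi_1(t,x)=\varsigma(x)|x-X_t|^2$ is a test field.

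Let $x\in Q_R$ and $t>t_0$. Put $D=x-X_{t-}$ and $(\bar b,\bar\sigma,\bar g)=c(t,x,u_t)-\iota_t\,c(t,\hat x_t,u_t)$, and evaluate $\Pi$ at $X_{t-}$. Since $\pi(x)=x$, we have $|x-\hat x_t|\le|D|+\Pi$. So $(\bar b,\bar\sigma,\bar g)$ is $C_R(|D|+\Pi)$-bounded. For the field $|x-X_t|^2$ and $c=c(t,x,u_t)$, direct computation gives
\[
-\alpha+\cL^c=2D\cdot\bar b+|\bar\sigma|^2+\|\bar g\|_\nu^2,\qquad \cD^c=\big(|D|^2,\ 2\bar\sigma^\top D,\ 2D\cdot\bar g+|\bar g|^2\big).
\]
Adding $(\varsigma-1)|x-X_t|^2$ does not increase $\cM^{u_t}$, by \eqref{elliptic}. Thus $\cM^{u_t}\varphi_1\le C_R(|D|^2+\Pi^2)$, with a new constant $C_R$. As $\Pi$ is bounded, $\varphi_2=e^{(C_R+1)(T-t)}\varphi_1$ satisfies
\[
\cM^{u_t}\varphi_2\le-|D|^2+C_R'\Pi .
\]

Put $\varphi=Y+\delta^{-1}\tilde L^2\varphi_2+\eps\Psi$. The BSDE for $Y$ gives $\cR^{u_t}Y\le\ee^0+\tilde L(|D|+\Pi)-\kappa\Pi$. Also $\tilde L|D|\le\delta+\delta^{-1}\tilde L^2|D|^2$. We choose $\kappa=\tilde L+\delta^{-1}\tilde L^2C_R'$, which depends neither on the control nor on $(t_0,x_0)$. By \eqref{perturb},
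\[
\cR\varphi\le\cR^{u_t}\varphi\le\ee^0+\delta\quad\text{a.e.\ on }(t_0,T]\times Q_R .
\]
For $x\in Q_R$ we have
\[
w(T,x)\le Y_T+\tilde L|x-X_T|+\zeta^0\le\varphi(T,x)+\delta+\zeta^0 .
\]
Outside $Q_{R-1}$ we have $w\le\varphi$, by Corollary \ref{growth}, \eqref{auxbound} and \eqref{choiceR}. The same bounds show that $(w-\varphi)^+$ is bounded. Lemma \ref{weak} with $\vartheta=T$ gives
\[
w(t_0,x_0)\le Y_{t_0}+\eps\Psi(t_0,x_0)+C\mathcal E_{t_0}.
\]
Now take the essential infimum over the auxiliary controls.
\end{proof}

\subsection{Mollification with a Variance Correction}

Averages of elements of $\Sub(\ff)$ need not lie in $\Sub(\ff)$ unless $\ff$ is concave. A small correction repairs this, up to a small error.

\begin{lemma}\label{average}
Let $Y^1,\dots,Y^m\in\Sub(\ff)$ be bounded, with $|Y^i-Y^j|\le o$ for a constant $o>0$. Let $(p_i)_{i=1}^m$ be probability weights, $\bar Y=\sum_ip_iY^i$, and $0<\lambda\le1/(2o)$. Then
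\[
S=\bar Y+\lambda\sum_ip_i(Y^i-\bar Y)^2\ \in\ \Sub\big(\ff+2Lo+9L^2/\lambda\big).
\]
\end{lemma}

\begin{proof}
Put $D^i=Y^i-\bar Y$ and $\Sigma=\sum_ip_i\langle D^i\rangle$. Let $\dot\Sigma$ be the density of the absolutely continuous part of $d\Sigma$. Since $\sum_ip_iD^i=0$, the product rule gives
\[
dA^S=\sum_i\tilde p_i\,dA^{Y^i}+\lambda\,d\Sigma,\qquad \tilde p_i=p_i(1+2\lambda D^i_-).
\]
Here $0\le\tilde p_i\le2p_i$ and $\sum_i\tilde p_i=1$. Therefore
\begin{equation}\label{driftS}
dA^S\ge\Big(\lambda\dot\Sigma-\sum_i\tilde p_i\,\ff(Y^i)\Big)dt .
\end{equation}
The martingale part is given by
\[
M^S-M^{\bar Y}=\sum_ip_i\Big(2\lambda\int D^i_-\,dM^{D^i}+\lambda\big([D^i]-\langle D^i\rangle\big)\Big).
\]
Since $|D^i|\le o$, the angle bracket of the first martingale in the parentheses is dominated, as a measure, by $4\lambda^2o^2\langle D^i\rangle$. That of the second is dominated by the compensator of $\lambda^2\sum(\Delta D^i)^4$. Since $|\Delta D^i|\le2o$, this is again dominated by $4\lambda^2o^2\langle D^i\rangle$. As $2\lambda o\le1$, we obtain $d\langle M^S-M^{\bar Y}\rangle\le4\,d\Sigma$. By \eqref{bracket},
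\[
\sum_ip_i\big(|Z^{D^i}|^2+\|K^{D^i}\|_\nu^2\big)\le\dot\Sigma,\qquad |Z^S-Z^{\bar Y}|^2+\|K^S-K^{\bar Y}\|_\nu^2\le4\dot\Sigma .
\]
Moreover $|S-Y^i|\le2o$. The Lipschitz property of $\ff$ and the Cauchy--Schwarz inequality now give
\[
\sum_i\tilde p_i\,\ff(Y^i)\le\ff(S)+2Lo+6L\,\dot\Sigma^{1/2}\le\ff(S)+2Lo+9L^2/\lambda+\lambda\dot\Sigma .
\]
With \eqref{driftS}, this is the required inequality. Finally, $M^S$ is square integrable and $S$ is bounded, so \eqref{variation} shows that $S\in\HH$.
\end{proof}

\begin{lemma}\label{lower}
For each $x$, we have $v(t,x)\ge\hat V(t,x)-\eps\Psi(t,x)-C\mathcal E_t$ a.e.
\end{lemma}

\begin{proof}
Let $\hat L>0$ be a Lipschitz constant of $\hat V$. Let $\varrho$ be a smooth probability density supported in $\{|y|\le r\}$. Put $o=2\hat Lr$ and $\lambda=1/(4o)$, and define $\Phi$ by \eqref{Phi}. The field $\Phi$ is smooth and periodic in $x$, and $|\Phi-\hat V|\le o$.

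\textbf{Step 1: $\Phi$ along trajectories.} For a constant auxiliary control $(u,\hat x,\iota)$, the state started at $(0,x_0)$ is $X=x_0+I$, where $I$ does not depend on $x_0$. Let $\ff$ be the auxiliary generator along $X$. For $|y|\le r$, the process $X-y$ is also a state, and its penalty $\Pi$ exceeds that of $X$ by at most $r$. By Theorem \ref{dpp},
\[
\hat V(t,X_t-y)\in\Sub(\ff+\kappa r),\qquad|y|\le r .
\]
Any two of these processes differ by at most $o$. Approximate $\varrho(y)\,dy$ by finitely supported probability measures on $\{|y|\le r\}$, and apply Lemma \ref{average}. The resulting processes converge uniformly to $\Phi(t,X_t)$, because $\hat V$ is bounded and Lipschitz. By Lemma \ref{closure},
\begin{equation}\label{along}
\Phi(t,X_t)\in\Sub(\ff+\delta_r),\qquad \delta_r=\kappa r+(2L+36L^2)\,o .
\end{equation}
Note that $\delta_r\to0$ as $r\to0$.

\textbf{Step 2: Fourier expansion.} We have $\Phi(t,x)=\iint\varrho(x-y)\varrho(x-y')\,\Theta(t,y,y')\,dy\,dy'$, where
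\[
\Theta(t,y,y')=\tfrac12\big(\hat V(t,y)+\hat V(t,y')\big)+\tfrac\lambda2\big(\hat V(t,y)-\hat V(t,y')\big)^2 .
\]
Only pairs with $|y-y'|\le2r$ contribute. A control with $\iota=0$ freezes the state. So all the processes $\hat V(\cdot,y)$ lie in $\Sub(\ff^0)$, where $\ff^0=\tilde f(t,0,u,\cdot)+\kappa\sup\Pi$ for a fixed $u$. Apply Lemma \ref{average} to two of them, with equal weights and parameter $2\lambda$. With Lemma \ref{closure}(a), this bounds $\|\Theta(\cdot,y,y')\|_\HH$ uniformly over $|y-y'|\le2r$.

Let $(\psi_j)_{j\ge1}$ be the real orthonormal trigonometric basis of period $4R$, with $(1-\Delta)\psi_j=\lambda_j\psi_j$. For every $m$, the Fourier coefficients of $\Phi$ satisfy
\[
\eta^j_t=\lambda_j^{-m}\int_{Q_{2R}}\psi_j\,(1-\Delta)^m\Phi(t,\cdot)\,dx .
\]
Thus $\eta^j$ is the integral of $\Theta$ against a deterministic signed measure on $\{|y-y'|\le2r\}$, of total variation at most $C_m\lambda_j^{-m}$. Riemann sums for this integral converge uniformly. So Lemma \ref{closure}(b) gives $\|\eta^j\|_\HH\le C_m\lambda_j^{-m}$. Consequently,
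\begin{equation}\label{series}
\Phi=\sum_j\eta^j\psi_j,\qquad \sum_j\|\eta^j\|_\HH\,\|\psi_j\|_{C^2}<\infty .
\end{equation}
Parts (a) and (b) of Lemma \ref{calculus} therefore apply to $\Phi$ term by term. Write $A^j=A^{\eta^j}$ and $A(t,x)=\sum_jA^j_t\psi_j(x)$. Let $\tilde F$ be the Hamiltonian built from $\tilde f$. Then $\tilde F^\Phi\in L^2(dt\otimes\PP;C(Q_R))$.

\textbf{Step 3: A pointwise inequality.} Put $\Lambda_t=t+\sum_j|A^j|_t$, and write $dA^j=a^j\,d\Lambda$ and $dt=a^0\,d\Lambda$. Since $\sum_j|a^j|\le1$, the function $a(t,x)=\sum_{j\ge1}a^j_t\psi_j(x)$ is continuous in $x$.

Fix $(u,\hat x)$, take $\iota=1$, and let $c=c(t,\hat x,u)$. By \eqref{along} and Lemma \ref{calculus}(b), almost surely and for $d\Lambda$-almost every $t$,
\begin{equation}\label{density}
a(t,x)+a^0_t\Big(\cL^c\Phi(t,x)+\tilde f\big(t,\hat x,u,\cD^c\Phi(t,x)\big)+\kappa|\pi(x)-\hat x|+\delta_r\Big)\ge0
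\end{equation}
at all points $x=x_0+I_{t-}$ with $x_0$ rational. These points are dense, so \eqref{density} holds for all $x$. Using a countable dense set of pairs $(u,\hat x)$ and continuity, we obtain it for all $(x,u,\hat x)$ outside a single null set.

At a jump time of $\Lambda$ we have $a^0=0$. Hence
\begin{equation}\label{jumps}
A(t,x)-A(t-,x)\ge0\quad\text{for all }t\text{ and }x .
\end{equation}
For $x\in Q_R$, take $\hat x=x$ in \eqref{density}, and then the infimum over $u$. Integration gives
\begin{equation}\label{integrated}
A(t,x)-A(t',x)\ge-\int_{t'}^t\big(\tilde F^\Phi(s,x)+\delta_r\big)\,ds,\qquad t'\le t,\quad x\in Q_R .
\end{equation}

\textbf{Step 4: Approximation by test fields.} The process $A(\cdot,x)$ may be singular in time. Extend $A^j$ by zero to negative times, and put
\[
A^{j,m}_t=m\int_{t-1/m}^tA^j_s\,ds,\qquad \Phi^m=\sum_{j\le j(m)}\big(\eta^j-A^j+A^{j,m}\big)\psi_j .
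\]
Since $|dA^{j,m}/dt|\le m|A^j|_T$, we have $\Phi^m\in\cT$. By \eqref{series}, we can take $j(m)$ so large that the omitted terms tend to zero as $m\to\infty$. Here we measure the $j$th term by $\|\psi_j\|_{C^2}$ times the sum of the $\HH$ norm of its coefficient and the $\LL^2$ norm of the drift density of that coefficient. We note three facts as $m\to\infty$.

First, $\sum_j\|\psi_j\|_{C^2}|A^{j,m}-A^j|\to0$ in $\LL^2$, by dominated convergence. The time averaging leaves the martingale parts unchanged. So $\Phi^m\to\Phi$ in $L^2(dt\otimes\PP;C_b(\R^n))$, and by Lemma \ref{calculus}(a), $\tilde F^{\Phi^m}\to\tilde F^\Phi$ in $L^2(dt\otimes\PP;C(Q_R))$.

Second, up to the omitted terms, the drift of $\Phi^m$ is $m(A(t,x)-A(t-1/m,x))$. By \eqref{integrated}, on $Q_R$ this is at least $-m\int_{(t-1/m)^+}^t(\tilde F^\Phi+\delta_r)\,ds$. The latter converges to $-\tilde F^\Phi-\delta_r$ in $L^2(dt\otimes\PP;C(Q_R))$. Hence
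\[
\cR\Phi^m\ge-\delta_r-\ee^0-\ee^m\ \text{ a.e.\ on }Q_R,\qquad\text{with }0\le\ee^m\to0\text{ in }\LL^2 .
\]

Third, $\zeta^m:=\sup_{t,x}(\Phi^m-\Phi)^+\to0$ in $L^2$. Indeed, by \eqref{jumps}, $A$ is pathwise the sum of a uniformly continuous function of $(t,x)$ and a function that is nondecreasing in $t$. Backward averaging changes the first by a uniformly small amount, and it does not increase the second. The convergence is dominated by a multiple of $\sum_j|A^j|_T\in L^2$.

\textbf{Step 5: Comparison.} Let $\varphi=\Phi^m-\eps\Psi$. By \eqref{perturb} and \eqref{barrier}, $\cR\varphi\ge\cR\Phi^m$. Also
\[
\varphi\le\hat V+o+\zeta^m-\eps\chi .
\]
By Corollary \ref{growth}, \eqref{auxbound} and \eqref{choiceR}, we have $\sup(\varphi-v)^+\in L^2$, and $\varphi-v\le o+\zeta^m$ outside $Q_{R-1}$. On $\{T\}\times Q_R$ we have $\hat V=\tilde h$, so $\varphi-v\le o+\zeta^m+\zeta^0$ there. Lemma \ref{weak} yields
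\[
\Phi^m-\eps\Psi-v\le C\,\E\Big[\Big(o+\zeta^m+\zeta^0+\int_0^T(\delta_r+\ee_s^0+\ee_s^m)\,ds\Big)^2\,\Big|\,\F_t\Big]^{1/2}.
\]
Let $m\to\infty$, and then $r\to0$.
\end{proof}

\subsection{Uniqueness without Super-Parabolicity}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{upper} and \ref{lower}, for each $x$,
\[
\E\int_0^T\big(w(t,x)-v(t,x)-2\eps\Psi(t,x)\big)^+dt\le C\delta .
\]
Let $\delta\to0$ and then $\eps\to0$. We obtain $w(\cdot,x)\le v(\cdot,x)$ a.e. Right continuity in $t$, continuity in $x$ and the terminal conditions give $w\le v$ everywhere, almost surely. By Theorem \ref{exist}, either of the two fields may be replaced by $V$.
\end{proof}

Uniqueness also holds with the notion of contact used in \cite{LM}. Consider test fields given on $[\tau,T]$ that obey the deterministic polynomial bounds of \cite[Definition 5.1]{LM}. Call a field $w$ a \emph{mean subsolution} if it satisfies (i) and (ii) of Definition \ref{visc}, and if the following never occurs. On some $B\in\F_\tau$ of positive probability, such a test field satisfies $\varphi(\tau,\xi)=w(\tau,\xi)$ and \eqref{meancontact} with $\theta>\tau$, while $\alpha-F^\varphi\ge\delta$ a.e.\ on $(\tau,T]\times\{|x-\xi|\le\delta\}$ for some $\delta>0$. This is a weak form of the criterion in \cite[Proposition 5.5]{LM}. Mean supersolutions are defined symmetrically.

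\begin{proposition}\label{mean}
Let Assumptions \ref{A1} and \ref{A2} hold with $p\ge2$, and let $\mathbb F$ be the augmented filtration of $W$ and $\mu$. If $w$ is a mean subsolution, $v$ is a mean supersolution, and $|w|+|v|\le C(1+|x|)^p$ for a deterministic $C$, then $w\le V\le v$.
\end{proposition}

The proof is in Appendix \ref{appB}. We do not claim existence in this sense; see Remark \ref{examples}.

\appendix

\section{Calculus for Test Fields}\label{appA}

\begin{proof}[Proof of Lemma \ref{calculus}]
For $B$-bounded $c$, Taylor's formula gives
\[
|\psi(x+g)-\psi(x)-g\cdot D\psi(x)|\le C_B\|\psi\|_{C^2}\,\rho^2,\qquad |\psi(x+g)-\psi(x)|\le C_B\|\psi\|_{C^1}(1\wedge\rho).
\]
Since $q/2\ge2$, for $|g|\le\rho(1+|x|)$ it also gives
\[
|\chi(x+g)-\chi(x)-g\cdot D\chi(x)|\le C(\rho^2+\rho^{q/2})\chi(x),\qquad |\chi(x+g)-\chi(x)|\le C(\rho+\rho^{q/2})\chi(x).
\]
In each line the first bound lies in $L^1(\nu)$ and the second in $L^2_\nu$. The estimate in (a) follows, because $\beta=Z^\eta\psi$ and $\gamma=K^\eta\psi$. Part (c) follows from the second line and the linear growth of $b$ and $\sigma$. The continuity claims hold for the integrands at each fixed $e$. They pass to the integrals by dominated convergence.

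For (b), put $\Upsilon_t(e)=\psi(X_{t-}+g_t(e))-\psi(X_{t-})$. This integrand is bounded and square integrable. The process $X$ does not jump at predictable times, so $[A^\eta,\psi(X)]=0$. Therefore
\[
d[\eta,\psi(X)]=Z^\eta\cdot\sigma^\top D\psi\,dt+\int_EK^\eta\Upsilon\,\mu(dt,de)+dN',\qquad N'=\Big[N^\eta,\int\Upsilon\,d\tilde\mu\Big].
\]
The process $N'$ is a martingale of finite variation, with $[N']\le\|\Upsilon\|_\infty^2[N^\eta]$. It is orthogonal to $W$. For square integrable $\Upsilon'$, the bracket $[N',\int\Upsilon'd\tilde\mu]=[N^\eta,\int\Upsilon\Upsilon'd\tilde\mu]$ is a martingale. So $N'$ is orthogonal to the integrals against $\tilde\mu$ as well.

Insert this, together with It\^o's formula for $\psi(X)$, into the product rule. We find
\[
Z^Y=Z^\eta\psi+\eta_-\sigma^\top D\psi,\qquad K^Y=\eta_-\Upsilon+K^\eta\psi(X_-+g),
\]
and the stated drift. The norm bound follows term by term. For $\chi$ and deterministic $\eta$, the claim is It\^o's formula, and the integrability comes from the bounds above.
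\end{proof}

\section{Contact in the Mean}\label{appB}

\begin{proof}[Proof of Proposition \ref{mean}]
The conclusion of Corollary \ref{growth} holds by hypothesis. It suffices to prove Lemma \ref{weak} for mean semisolutions, with $R<\infty$ and $\vartheta=T$. Lemmas \ref{upper} and \ref{lower} then apply to the pairs $(w,V)$ and $(V,v)$. We treat $w$, the other case being symmetric.

\textbf{Step 1: Bounded characteristics.} In this filtration $N=0$ in \eqref{decomp}. For each coefficient $\eta^j$ of $\varphi$, truncate its drift density and its integrands, restrict $K$ to a set of finite $\nu$-measure, and stop the resulting process at a high level. This gives bounded coefficients with bounded drift density, $Z$ and $\|K\|_\nu$. These characteristics are arbitrarily close to the original ones in $\LL^2$.

Next take $\varsigma\in C_c^\infty$ with $0\le\varsigma\le1$ and $\varsigma=1$ on the unit ball, and replace $\chi$ by
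\[
\chi_m(x)=\varsigma(x/m)\chi(x)+\big(1-\varsigma(x/m)\big)\,m^{q/2-p}(1+|x|^2)^{p/2}\le\chi(x).
\]
For large $m$, this does not increase $\cR$ on $Q_R$, by \eqref{elliptic}, and the new field $\tilde\varphi$ dominates $w$ on $\{|x|\ge m\}$. Thus $\tilde\varphi$ obeys the bounds of \cite[Definition 5.1]{LM}. It satisfies the two inequalities assumed in Lemma \ref{weak}, with the bounded process $\tilde\ee=\mathbf 1_{(t_0,T]}\sup_{Q_R}(\cR\tilde\varphi)^+$ and some $\tilde\zeta\ge0$. Both $(\tilde\ee-\ee)^+$ and $\tilde\zeta-\zeta$ can be made arbitrarily small in mean square. So it is enough to prove the estimate for $\tilde\varphi$.

\textbf{Step 2: Optimal stopping.} For $t\ge t_0$ put
\[
S_t=\max_{Q_R}(w-\tilde\varphi)(t,\cdot),\qquad \tilde\zeta_t=\E[\tilde\zeta\mid\F_t],\qquad D_t=(S_t-\tilde\zeta_t)^+ .
\]
Then $w-\tilde\varphi\le\tilde\zeta_t+D_t$ on $\R^n$, and $D_T=0$. Fix $t\ge t_0$ and $\delta\in(0,1)$. Let $\tau\ge t$ be optimal, as in \eqref{snell}, for the subregular reward
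\[
D_s+\int_t^s\big(\tilde\ee+LS^++2\delta\big)\,ds' .
\]
On $B=\{D_\tau>0\}$ we have $\tau<T$, and $S_\tau>0$ is attained at an $\F_\tau$-measurable $\xi\in Q_{R-1}$.

Let $y$ solve $\dot y=-(\tilde\ee+L|y|+\delta)$ on $[\tau,T]$, with $y_\tau=S_\tau$. On $B$, $|y_s|-S_s^+\to0$ as $s\downarrow\tau$. So there is a stopping time $\theta$, with $\theta>\tau$ on $B$, such that
\[
y_s\ge S_\tau-\int_\tau^s\big(\tilde\ee+LS^++2\delta\big)\,ds'\quad\text{for }s\in[\tau,\theta].
\]
The Snell envelope equals the reward at $\tau$, and $\tilde\zeta_s$ is a martingale. Hence $\tilde\varphi+y$ satisfies \eqref{meancontact} on $B$, and it equals $w$ at $(\tau,\xi)$. But $\cR(\tilde\varphi+y)\le-\delta$ a.e.\ on $(\tau,T]\times Q_R$. Therefore $\PP(B)=0$, and \eqref{snell} gives
\[
S_t^+\le\tilde\zeta_t+D_t\le\E\Big[\tilde\zeta+\int_t^T\big(\tilde\ee+LS^++2\delta\big)\,ds\,\Big|\,\F_t\Big].
\]
Let $\delta\to0$ and apply Gronwall's inequality. We obtain $w-\tilde\varphi\le e^{LT}\,\E[\tilde\zeta+\int_0^T\tilde\ee\,ds\mid\F_t]$ on $[t_0,T]\times\R^n$, which implies the required estimate.
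\end{proof}

\end{document}
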